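# Facets from Two-Term Disjunctions on Gaussian Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonami, Conforti, Cornuéjols, Molinaro and Zambelli describe the closed convex hull of a two-term disjunction on a polyhedron by an explicit list of cuts. We ask how many of these cuts define facets, and we answer asymptotically for $n+k$ inequalities in $\mathbb R^n$ with independent standard Gaussian data. The proportion falls from 1 to 0 when $k$ is of order $n^{2/3}$. For a basis conditioned to be feasible and to violate the disjunction, the probability of a facet falls at order $n$. If the basis is also conditioned to be optimal for a Gaussian objective, it falls at order $n^{3/4}$. We obtain the limit at each scale, in closed form for the first two. The same scales govern Gomory's mixed integer cut for a Gaussian system with one 0-1 variable.

**Keywords:** two-term disjunction, cutting plane, facet, random polyhedron

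## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be defined by $m=n+k$ inequalities, and let $c^1x\le d_1\vee c^2x\le d_2$ be a disjunction. Write $P_i=P\cap\{c^ix\le d_i\}$ and $Q=\overline{\mathrm{conv}}(P_1\cup P_2)$. Bonami, Conforti, Cornuéjols, Molinaro and Zambelli [5] obtain $Q$ by adding an explicit list of cuts to $P$. Our main result determines, for Gaussian data in high dimension, how often these cuts define facets.

Set $s_0=1$, $s_j=b_j-A_jx$ for $j=1,\dots,m$, and $y_i=c^ix-d_i$. We assume that any $n+1$ of these affine functions are linearly independent, which holds almost surely for Gaussian data. Each $n$-element set $S\subseteq\{0,\dots,m\}$ then yields an identity

$$u_1y_1-u_2y_2=\sum_{j\in S}w_js_j, \tag{1}$$

unique up to scaling, with no zero coefficient. Call $S$ *admissible* if we can take $u_1,u_2>0$. The *cut* of an admissible set is

$$u_1y_1\le\sum_{j\in S}w_j^+s_j, \tag{2}$$

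where $w^\pm=\max(\pm w,0)$. Theorem 2 of [5] states that, if $P_1$ and $P_2$ are nonempty, $Q$ consists of the points of $P$ satisfying all the cuts (2). The families $\mathcal W^a$ and $\mathcal W^b$ of that paper correspond to $0\in S$ and $0\notin S$. We say that a cut *defines a facet* if it defines a face of $Q$ of dimension $n-1$.

The points at which a cut is tight are easy to identify. Let $S^+=\{j:w_j>0\}$ and $S^-=\{j:w_j<0\}$.

**Lemma 1.** *The cut (2) is tight at a point of $P_1$ if and only if $y_1$ and all $s_j$, $j\in S^+$, vanish there. The same holds for $P_2$, with $y_2$ and $S^-$.*

*Proof.* By (1), the slack of (2) is $\sum w_j^+s_j-u_1y_1=\sum w_j^-s_j-u_2y_2$. Every term on the left is nonnegative on $P_1$, and every term on the right is nonnegative on $P_2$. $\square$

If $0\notin S$, then $S$ is a basis, with basic solution $x^S$. If $x^S$ violates the disjunction, then $S$ is admissible and its cut removes $x^S$.

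**Theorem 2.** *Let the entries of $A,b,c^1,c^2,d_1,d_2$ and of an objective vector $c$ be independent standard normal variables. Let $n,k\to\infty$ and $\gamma\in[0,\infty]$.*

*(a) If $k/n^{2/3}\to\gamma$, the proportion of admissible sets whose cut defines a facet converges in probability to*

$$\operatorname{erfc}\Big(\frac{\pi\gamma^{3/2}}{\sqrt{12}}\Big)^2 .$$

*(b) Fix a basis $S$, and condition on $x^S$ being a vertex of $P$ that violates the disjunction. If $k/n\to\gamma$, the probability that the cut of $S$ defines a facet tends to*

$$\frac4\pi\int_{\pi/4}^{\pi/2}\frac{d\varphi}{1+4\gamma^2\tan^2(\varphi/2)} .$$

*(c) Condition on $\min\{cx:x\in P\}$ having an optimal solution that violates the disjunction. If $k/n^{3/4}\to\gamma$, the probability that the cut of the optimal basis defines a facet converges. The limit is a continuous function of $\gamma$ that decreases strictly from 1 to 0.*

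For finite $\gamma\ne1/2$, the limit in (b) equals

$$\frac{1-\frac{16\gamma}{\pi}\big(\arctan 2\gamma-\arctan(2(\sqrt2-1)\gamma)\big)}{1-4\gamma^2}.$$

The limit in (c) is given through the variational formula (7). In the range $n^{2/3}\ll k\ll n$, almost none of the listed cuts define facets, yet the cut at a vertex does so with probability tending to 1.

The events conditioned on in (b) and (c) may have small probability. The probability in (b) is a ratio of expected numbers of vertices, and we make no claim about the ratio within a single instance.

For split disjunctions, the correspondence between disjunctive cuts and bases, feasible or not, is due to Balas and Perregaard [3]. Fischetti, Lodi and Tramontani [9] show that extreme rays of the cone of multipliers need not give facets. Methods designed to produce facets appear in [2, 6]. Probabilistic studies such as [4, 7] compare the strength of different families of cuts on a corner relaxation. We know of no earlier estimate of the probability that a cut (2) defines a facet of $Q$.

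Our main tool is the kinematic bound of Amelunxen, Lotz, McCoy and Tropp [1]. Face counts of Gaussian cones were studied by Donoho and Tanner [8]. The closest precedent for the exponent in (a) is Kabluchko's theorem [11] that the $d$-dimensional Poisson zero cell has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets on average, which he derives from an exact integral formula.

We treat cones first.

## 2 The Homogeneous Case

Let $y_1,y_2$ and at least $n$ further forms $s_j$ be linear forms on a space of dimension $n+1$, any $n+1$ of which are independent. Let $K_i=\{s\ge0,\ y_i\le0\}$. For an admissible set $S$, put

$$F_1=\{s\ge0,\ y_1=0,\ s_{S^+}=0\},\qquad F_2=\{s\ge0,\ y_2=0,\ s_{S^-}=0\}.$$

**Fact 3.** *Consider finitely many linear forms on a $d$-dimensional space, any $d$ or fewer of which are independent. If they are all nonnegative at some nonzero point, then they are all positive at some point.*

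Indeed, fewer than $d$ of the forms vanish at the given point. These are independent, so a small perturbation makes them positive.

**Lemma 4.** *Let $K_i'$ be convex cones with $F_i\subseteq K_i'\subseteq K_i$. The cut (2) defines the face $F_1+F_2$ of $K_1'+K_2'$. If $S^+$ and $S^-$ are nonempty, this face has dimension $n$ if and only if $F_1\ne\{0\}$ and $F_2\ne\{0\}$. In that case no $s_j$ vanishes identically on it.*

*Proof.* The first claim follows as in Lemma 1. The subspaces $U_1=\{y_1=0,\ s_{S^+}=0\}$ and $U_2=\{y_2=0,\ s_{S^-}=0\}$ have dimensions $|S^-|$ and $|S^+|$, and they meet only at 0. Thus $\dim(F_1+F_2)=n$ if and only if each $F_i$ spans $U_i$. This requires $F_i\ne\{0\}$.

Conversely, if $F_1\neq\{0\}$, Fact 3 applied in $U_1$ gives a point of $F_1$ with $s_j>0$ for all $j\notin S^+$. Hence $F_1$ spans $U_1$. The same argument applies to $F_2$, and every $s_j$ is positive at the sum of the two points. $\square$

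## 3 Random Cones

Let $|S|=n$ and $|R|=\ell$. Let $L$ be a uniformly random $(n+1)$-dimensional subspace of $\mathbb R^S\times\mathbb R^e\times\mathbb R^R$, whose points we write as $(s,z,s')$. Fix independent linear forms $y_1,y_2$ in $z$. The line $L\cap\{s=0\}$ is spanned by a vector $\xi=(0,\beta,\beta')$. We study three settings, in each of which the sign of $\xi$ may be chosen to meet the condition.

**(a)** Here $e=2$ and $y_0=y_1+y_2$. We condition on $y_1(\beta),y_2(\beta)>0$, which says that $S$ is admissible.

**(b)** As in (a), but we also condition on $\beta'>0$.

**(c)** Two further forms $y_0,f$ in $z$ are given. Either $e=4$ and $y_0,y_1,y_2,f$ are independent, or $e=3$, $y_0=y_1+y_2$ and $y_1,y_2,f$ are independent. Define reduced costs $r_j$ by the following identity on $L$:

$$f-\frac{f(\beta)}{y_0(\beta)}\,y_0=\sum_{j\in S}r_js_j .$$

We condition on $y_0(\beta),y_1(\beta),y_2(\beta)>0$, $\beta'>0$ and $r>0$.

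In all three settings,

$$F_1=\{(s,z,s')\in L:\ s\ge0,\ s'\ge0,\ y_0\ge0,\ y_1=0,\ s_{S^+}=0\},$$

and $F_2$ is defined symmetrically. When $y_0=y_1+y_2$, the constraint $y_0\ge0$ is redundant by (1). When $e=2$, we denote by $\alpha$ the angle of the sector $\{y_1,y_2\ge0\}\subseteq\mathbb R^2$.

Limits of random quantities are taken in probability. For a closed convex cone $C$ with projection map $\Pi_C$, and an independent standard Gaussian vector $g$, let

$$X(C)=\|\Pi_Cg\|^2=\max_{p\in C}\big(2\langle g,p\rangle-\|p\|^2\big),\qquad \delta(C)=\mathbb E_gX(C).$$

We rely on two known facts.

**Fact 5** ([1, Theorem 7.1]). *Let $N$ be a uniformly random subspace of codimension $\ell$, and suppose $\lambda=|\delta(C)-\ell|>0$. Except with probability at most $4\exp\big(-\lambda^2/(8\delta(C)+8\lambda)\big)$, we have $C\cap N\ne\{0\}$ if and only if $\delta(C)>\ell$.*

**Fact 6.** *Let random concave functions $h_n:\mathbb R^d\to[-\infty,\infty)$ converge, at each point of an open convex set $\Omega$, to a finite deterministic function $h$. Let $B$ be closed and convex. If $h$ has a unique maximizer $\zeta^*$ on $\Omega\cap B$, then $\sup_Bh_n\to h(\zeta^*)$.*

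To see this, take a closed ball in $\Omega$ centered at $\zeta^*$. Convergence is uniform on it by the convexity lemma [12]. With probability tending to 1, $h_n(\zeta^*)$ therefore exceeds all values of $h_n$ on the part of the bounding sphere that lies in $B$. Concavity then confines the supremum to the ball.

We now describe the law of $L$. Realize $L$ as the kernel of a standard Gaussian matrix $M$ with $\ell+e-1$ rows. Multiply $M$ on the left by an orthogonal matrix, chosen uniformly among those that annihilate the first $e-1$ entries of every column indexed by $R$. This exhibits $L$ as the kernel of a map $\Lambda:E\to\mathbb R^\ell$, where

$$E=\Big\{(s,z,s'):\ Tz=\sum_{j\in S}s_jt_j\Big\},\qquad \Lambda(s,z,s')=G(s,z)+Hs'. \tag{3}$$

The $(e-1)\times e$ matrix $T$, the vectors $t=(t_j)$, and the matrices $G,H$ are independent. All but the $\ell\times\ell$ matrix $H$ are standard Gaussian. Note that $\beta$ spans $\ker T$.

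In the next lemma, a *weight* is a density with respect to the standard Gaussian law, up to a constant factor.

**Lemma 7.** *Before the conditioning in (a)–(c), the following hold.*

*(i) Given $(T,t)$, the map $\Lambda$ has weight $|\det H|^{e-1}$.*

*(ii) The vector $\xi$ can be scaled at random so that $\|\beta\|$ has law $\chi_e$, $\beta'$ is standard Gaussian, and $\|\beta\|,\beta',(T,t)$ are independent. Given $(T,t,\xi)$, the restriction of $\Lambda$ to $E\cap\xi^\perp$ has weight $|\det J|^e$, where $J$ is its restriction to the $\ell$-dimensional space $E\cap\xi^\perp\cap\{s=0\}$.*

*Proof.* Suppose that an $\ell\times\ell$ random matrix $Y$ is invariant under left orthogonal multiplication, and that $Y^\top Y$ is Wishart with $\ell+i$ degrees of freedom. Comparing Wishart densities shows that $Y$ has weight $|\det Y|^i$. Taking $Y=H$ and $i=e-1$ gives (i).

Let $Z=E\cap\{s=0\}=\{0\}\times\ker T\times\mathbb R^R$, a space of dimension $\ell+1$. If $\Lambda|_Z$ were standard Gaussian, its kernel would be a uniform line in $Z$. Given that line, $J$ would have weight $|\det J|$, by the observation above with $Y=J^\top$ and $i=1$.

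Cramer's rule and the Cauchy–Binet formula give $|\det H|=|\det J|\,\|\beta\|/\|\xi\|$. The weight in (i) therefore factors. The line has density proportional to $(\|\beta\|/\|\xi\|)^{e-1}$ and, given the line, $J$ has weight $|\det J|^e$.

Give $\xi$ a random sign and an independent $\chi_{\ell+e}$ length. Its density on $Z$ is then proportional to $\|\beta\|^{e-1}\exp(-\|\xi\|^2/2)$, as required. Finally, $\Lambda$ is standard Gaussian on $E\cap Z^\perp$, independently of $\Lambda|_Z$. $\square$

We use this scaling of $\xi$ in (b) and (c). In (a) we take $\|\beta\|=1$, so that $\beta$ is a function of $T$.

Choose a basis $v=(v_1,\dots,v_{e-1})$ of the linear forms on $\mathbb R^e$ that vanish at $\beta$, as follows. In (c), let it depend only on $\beta$, with

$$v_1=\frac{y_2}{y_2(\beta)}-\frac{y_1}{y_1(\beta)},\qquad v_2=f-\frac{f(\beta)}{y_0(\beta)}\,y_0 .$$

In (a) and (b), let $v_1=\pm T$, with the sign that makes it a positive multiple of the first expression. The rows of $T$ are another basis of the same space, so the equation defining $E$ becomes

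$$v(z)=\sum_{j\in S}s_ja_j .$$

Given $(T,\beta)$, the $a_j$ are independent copies of a nondegenerate centered Gaussian vector, which is standard when $e=2$. The first coordinate of $a_j$ is a positive multiple of $-w_j$. In (c), the second is $r_j$.

Now impose the conditioning. The event $r>0$ has probability $2^{-n}$ for every $(T,\xi)$, so the law of $(T,\beta)$ does not depend on $n$ or $\ell$. Given $(T,\beta)$, the $a_j$ remain independent and identically distributed. In (b) and (c), the $\beta_i'$ are independent half-normal variables, independent of the $a_j$. Both signs of $w_j$ have positive probability, so $S^+$ and $S^-$ are nonempty with probability tending to 1.

We have $F_1=L\cap D$, where

$$D=\{(s,z,s')\in E:\ s\ge0,\ s'\ge0,\ y_0\ge0,\ y_1=0,\ s_{S^+}=0\}.$$

Put $C=D$ in (a), and $C=D+\mathbb R\xi$ in (b) and (c).

**Lemma 8.** *Fix $(T,\beta)$. Let $\ell\to\infty$ and $\ell^{1/3}\le\sigma=O(\ell^{1/2})$. Suppose that $(X(C)-\ell)/\sigma^2$ converges to a constant $\Psi$. Then $\Pr(F_1\ne\{0\})$ tends to 1 if $\Psi>0$, and to 0 if $\Psi<0$.*

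*Proof.* The gradient of $X(C)$ with respect to $g$ is $2\Pi_Cg$, so the Gaussian Poincaré inequality gives $\operatorname{Var}_gX(C)\le4\delta(C)$. Since $X(C)/\ell$ is bounded in probability, Chebyshev's inequality shows that $\delta(C)/\ell$ and $(X(C)-\delta(C))/\sqrt\ell$ are too. Hence $(\delta(C)-\ell)/\sigma^2\to\Psi$.

In (a), $F_1\ne\{0\}$ means that $\ker\Lambda$ meets $C$ nontrivially. In (b) and (c), we have $\xi\in L$, and $y_1$ vanishes on $D$ but not at $\xi$. So $F_1\ne\{0\}$ if and only if the kernel of $\Lambda|_{E\cap\xi^\perp}$ meets $C\cap\xi^\perp$ nontrivially. Moreover, $\delta(C\cap\xi^\perp)=\delta(C)-1$.

Condition on $(T,t)$ in (a), and on $(T,t,\xi)$ otherwise. This fixes the cone and decides the conditioning event. With probability tending to 1, the relevant $\delta$ differs from $\ell$ by at least $|\Psi|\ell^{2/3}/2$, in the direction of the sign of $\Psi$. For a standard Gaussian map, Fact 5 would then bound the probability of the wrong outcome by $4\exp(-\varepsilon\ell^{1/3})$, with $\varepsilon=\varepsilon(\Psi)>0$.

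By Lemma 7, the actual map has weight $|\det|^i$ on an $\ell\times\ell$ block, with $i\le4$. The absolute determinant of a standard Gaussian block is a product of independent variables $\chi_1,\dots,\chi_\ell$. The normalized weight thus has second moment

$$\prod_{j=1}^\ell\frac{\mathbb E\chi_j^{2i}}{(\mathbb E\chi_j^i)^2}=\prod_{j=1}^\ell\big(1+O(1/j)\big)=\ell^{O(1)} .$$

By the Cauchy–Schwarz inequality, the probability of the wrong outcome still tends to 0. $\square$

The next lemma evaluates the contribution of the coordinates $s$ to $X(C)$. It is the source of the three exponents. Put $\kappa_1=\frac13\sqrt{2/\pi}$ and $\kappa_2=\frac18$.

**Lemma 9.** *Let $q\in\{1,2\}$ and $d\in\{q,q+1\}$. Let $a_1,\dots,a_n\in\mathbb R^d$ be independent with a common fixed density. On the region where the first $q$ coordinates are positive, assume this density is a positive multiple of a nondegenerate centered Gaussian density. Let $\psi$ be the limit at 0, within that region, of the density of the first $q$ coordinates, and let $I$ index the $a_j$ in the region. For standard normal $g_j$, independent of each other and of the $a_j$, define*

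$$V(v)=\sup\Big\{2\langle g,s\rangle-\|s\|^2:\ s\in\mathbb R^I_+,\ \sum_{j\in I}s_ja_j=v\Big\}.$$

*Suppose that $\sigma\to\infty$ and $n/\sigma^{q+2}\to\nu\in(0,\infty)$. Then, for $\lambda\in\mathbb R^q$ with $\lambda>0$ and for $\mu\in\mathbb R^{d-q}$,*

$$\frac1{\sigma^2}\sum_{j\in I}\big(g_j-\langle(\sigma\lambda,\mu),a_j\rangle\big)_+^2\ \to\ \frac{\kappa_q\nu\psi\,(1+\rho\|\mu\|^2)^{(q+2)/2}}{\lambda_1\cdots\lambda_q}, \tag{4}$$

*where $\rho>0$ is a constant and $(\cdot)_+$ is the positive part. Furthermore, if $v_1,\dots,v_q>0$, then*

$$V(\sigma v)/\sigma^2\ \to\ (q+1)\big(2^q\kappa_q\nu\psi\,v_1\cdots v_q\big)^{1/(q+1)}. \tag{5}$$

*Proof.* Let $\phi$ be the density. After rescaling the first $q$ coordinates, the mean of the left side of (4) is

$$\frac n{\sigma^{q+2}}\int_{\mathbb R^{d-q}}\int_{\mathbb R_+^q}\mathbb E\big(g_1-\mu x'-\langle\lambda,x\rangle\big)_+^2\ \phi(x/\sigma,x')\,dx\,dx' .$$

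The density is bounded by a Gaussian function of $x'$ alone, so dominated convergence replaces it by $\phi(0,x')$. This equals $\psi$ when $d=q$. Otherwise it is $\psi$ times a centered normal density, whose variance we call $\rho$. The mean converges to the right side of (4) because

$$\int_{\mathbb R^q_+}(h-\langle\lambda,x\rangle)_+^2\,dx=\frac{2\,h_+^{q+2}}{(q+2)!\,\lambda_1\cdots\lambda_q},\qquad \frac{2\,\mathbb E(g_1)_+^{q+2}}{(q+2)!}=\kappa_q .$$

The same computation with fourth powers bounds the variance by $O(n/\sigma^{q+4})=o(1)$. This proves (4).

By Lagrangian duality,

$$V(v)=\inf_{\eta\in\mathbb R^d}\Big\{\sum_{j\in I}(g_j-\langle\eta,a_j\rangle)_+^2+2\langle\eta,v\rangle\Big\},$$

where both sides are $-\infty$ if the program is infeasible. Replace $v$ by $\sigma v$, put $\eta=(\sigma\lambda,\mu)$, and divide by $\sigma^2$. For $\lambda>0$, the resulting convex function converges to the right side of (4) plus $2\sum_{i\le q}\lambda_iv_i$. By the arithmetic-geometric mean inequality, this limit has a unique minimizer, at which $\mu=0$, and its minimum is the right side of (5). Fact 6, applied to the negatives, gives (5). $\square$

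Lemma 9 applies to our vectors $a_j$ with $I=S^-$. In (a) and (b) we have $q=1$ and $\psi=1/\sqrt{2\pi}$, and the limit in (5) is $2\sqrt{2\nu v_1/(3\pi)}$. In (c) we have $q=2$, and the limit is $3(\nu\psi v_1v_2/2)^{1/3}$.

**Theorem 10.** *Let $n\to\infty$, and suppose that $\ell/n^{2/3}$, $\ell/n$ or $\ell/n^{3/4}$ tends to $\gamma\in[0,\infty]$, in setting (a), (b) or (c) respectively. Then the probability that $F_1$ and $F_2$ are both nonzero has the following limit.*

*(a) $\Pr(Z_1,Z_2>\tau\mid Z_1,Z_2>0)$, where $\tau=\pi\gamma^{3/2}/\sqrt6$ and $Z_1,Z_2$ are jointly Gaussian standard normal variables with correlation $-\cos\alpha$.*

*(b) $\displaystyle\frac2\alpha\int_{\alpha/2}^{\alpha}\frac{d\varphi}{1+4\gamma^2\tan^2(\varphi/2)}$.*

*(c) $\Pr(\Gamma>\gamma)$, where $\Gamma\in(0,\infty)$ is a random variable with an everywhere positive density.*

*Proof.* Assume first that $0<\gamma<\infty$. We fix $(T,\beta)$ and compute the constant $\Psi$ of Lemma 8. Exchanging the indices 1 and 2 treats $F_2$. Averaging over $(T,\beta)$ then gives the limit, by bounded convergence. Write $g=(g_S,g_z,g')$.

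*Setting (a).* Take $\sigma=n^{1/3}$, so that $\nu=1$ and $\ell/\sigma^2\to\gamma$. Let $z^i$ be the unit vector of the sector $\{y_1,y_2\ge0\}$ at which $y_i=0$. On $D$ we have $z=\sigma\eta z^1$ with $\eta\ge0$, and $v_1(z^1)=|Tz^1|$. Thus

$$X(C)=\|g'_+\|^2+\sup_{\eta\ge0}\big\{V(\sigma\eta|Tz^1|)+2\sigma\eta\langle g_z,z^1\rangle-\sigma^2\eta^2\big\}.$$

Since $\|g'_+\|^2/\ell\to1/2$, Lemma 9 and Fact 6 give

$$\Psi=\max_{\eta>0}\Big\{2\sqrt{\frac{2\eta|Tz^1|}{3\pi}}-\eta^2\Big\}-\frac\gamma2=3\Big(\frac{|Tz^1|}{6\pi}\Big)^{2/3}-\frac\gamma2 .$$

This has the sign of $|Tz^1|-\tau$. The set $S$ is admissible exactly when $Z_1=Tz^1$ and $Z_2=-Tz^2$ have the same sign. Their correlation is $-\cos\alpha$, which proves (a).

*Settings (b) and (c).* Take $\sigma=\ell^{1/3}$, so that $\nu=1/\gamma$ in (b) and $\nu=\gamma^{-4/3}$ in (c). Put

$$\theta(z)=-y_1(z)/y_1(\beta),\qquad B=\{z:\ y_0(z)+\theta(z)y_0(\beta)\ge0\}.$$

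A point $(s,z,s')\in E$ lies in $C$ if and only if adding $\theta(z)\xi$ takes it into $D$. This means that $s\ge0$, $s_{S^+}=0$, $z\in B$ and $s'\ge-\theta(z)\beta'$. Maximizing over $s$ and $s'$ gives

$$X(C)-\|g'\|^2=\sup_{z\in B}\Big\{V(v(z))+2\langle g_z,z\rangle-\|z\|^2-\sum_{i\in R}\big(-g_i'-\theta(z)\beta_i'\big)_+^2\Big\}. \tag{6}$$

The expression in braces is concave in $z$. Put $z=\sigma\zeta$ and divide by $\sigma^2$. Apply (5) to the first term. Apply (4) to the last sum, with sample size $\ell$, $q=d=\nu=1$ and half-normal density $\sqrt{2/\pi}$ at 0. On $\Omega=\{\theta,v_1,\dots,v_q>0\}$, the limit is $h=\gamma^{-\omega}U-W$, where

$$W=\|\zeta\|^2+\frac2{3\pi\theta(\zeta)},\qquad (U,\omega)=\begin{cases}\big(2\sqrt{2v_1/(3\pi)},\ 1/2\big)&\text{in (b)},\\[2pt] \big(3(\psi v_1v_2/2)^{1/3},\ 4/9\big)&\text{in (c)}.\end{cases}$$

We check the hypothesis of Fact 6. If $y_0=y_1+y_2$, then $B=\{v_1\ge0\}$ and the forms $\theta,v_1,\dots,v_q$ are independent. If $e=4$, these forms together with the one defining $B$ are independent. In both cases $\Omega\cap B\neq\emptyset$.

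The function $h$ is continuous and strictly concave on $\{\theta>0,\ v_1,\dots,v_q\ge0\}\cap B$. It tends to $-\infty$ as $\theta\to0$ or $\|\zeta\|\to\infty$, so it has a unique maximizer there. At a point with $v_1\cdots v_q=0$, a step $\varepsilon$ toward a point of $\Omega\cap B$ raises $U$ by at least a constant times $\varepsilon^{q/(q+1)}$, and changes $W$ by $O(\varepsilon)$. The maximizer therefore lies in $\Omega$.

Since $(\|g'\|^2-\ell)/\sigma^2\to0$, Fact 6 gives $\Psi=\max_{\Omega\cap B}h$. Hence $\Psi>0$ if $\gamma<\Gamma_1$ and $\Psi<0$ if $\gamma>\Gamma_1$, where

$$\Gamma_1=\Big(\sup_{\Omega\cap B}\frac UW\Big)^{1/\omega}. \tag{7}$$

We have $0<\Gamma_1<\infty$, because $U=O(\|\zeta\|^{q/(q+1)})$ and $W$ is at least a constant times $\|\zeta\|^2+1/\|\zeta\|$. Define $\Gamma_2$ symmetrically, and let $\Gamma=\min(\Gamma_1,\Gamma_2)$. We show next that these variables have no atoms, so the limiting probability is $\Pr(\Gamma>\gamma)$.

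In (b), replacing $\zeta$ by $\eta\zeta$ turns $U/W$ into

$$\frac{U(\zeta)}{\eta^{3/2}\|\zeta\|^2+\eta^{-3/2}\cdot 2/(3\pi\theta(\zeta))},$$

whose maximum over $\eta>0$ is $\sqrt{v_1(\zeta)\theta(\zeta)}/\|\zeta\|$. Let $\varphi$ be the angle between $\beta$ and $z^1$. In orthonormal coordinates with $z^1=(0,1)$ and $\beta=\|\beta\|(\sin\varphi,\cos\varphi)$,

$$\theta=\frac{-\zeta_1}{\|\beta\|\sin\varphi},\qquad v_1=\|T\|(-\zeta_1\cos\varphi+\zeta_2\sin\varphi).$$

The product of two unit forms at angle $\varphi$ has maximum $(1+\cos\varphi)/2$ on the unit circle. Thus

$$\Gamma_1=\frac{\|T\|}{2\|\beta\|}\cot\frac\varphi2,\qquad \Gamma_2=\frac{\|T\|}{2\|\beta\|}\cot\frac{\alpha-\varphi}2 .$$

By Lemma 7, $\varphi,\|T\|,\|\beta\|$ are independent. The angle is uniform on $(0,\alpha)$, and both norms have law $\chi_2$. Since $\Pr(\|T\|/\|\beta\|>x)=1/(1+x^2)$, we obtain (b).

In (c), multiplying $T$ by $\eta>0$ with $\beta$ fixed divides each $a_j$ by $\eta$. It therefore multiplies $\psi$ by $\eta^2$ and each $\Gamma_i$ by $\eta^{3/2}$. The Frobenius norm $\|T\|$ has a $\chi$ law and is independent of $(T/\|T\|,\beta)$. So each of $\Gamma_1,\Gamma_2,\Gamma$ is $\|T\|^{3/2}$ times an independent positive variable, which proves (c).

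*The cases $\gamma=0$ and $\gamma=\infty$.* Realize $L$ as the column space of a standard Gaussian matrix with $n+e+\ell$ rows. After conditioning, the law of the first $n+e$ rows does not depend on $\ell$. Given these rows, the others are independent, with a common law that does not depend on $\ell$ either. An additional row only adds a constraint to $F_1$ and $F_2$, so the probability in the theorem is nonincreasing in $\ell$. The limits found above tend to 1 as $\gamma\to0$ and to 0 as $\gamma\to\infty$. The two remaining cases follow by comparison. $\square$

## 4 The Polyhedral Case

We return to the polyhedron $P$, and homogenize it with a variable $x_0$.

*Proof of Theorem 2.* Take independent standard Gaussian forms $s_0,\dots,s_m,y_1,y_2,f$ on $\mathbb R^{n+1}$. A rotation depending only on $s_0$ turns $s_0$ into a positive multiple of $x_0$ and preserves the joint law of the other forms. Setting $x_0=1$ gives the instance of Theorem 2, with $f$ equal to $cx$ plus a constant. The positive factor in $s_0$ affects neither the cuts nor the optimal basis.

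By Fact 3, each $K_i$ is either $\{0\}$ or contains a point with $x_0>0$. Hence $Q$ is the section of $K_1+K_2$ by $x_0=1$, even if some $P_i$ is empty. By Lemma 4, when $S^+$ and $S^-$ are nonempty, the cut of $S$ defines a facet of $Q$ if and only if $F_1$ and $F_2$ are both nonzero.

The image of $\mathbb R^{n+1}$ under independent standard Gaussian forms is a uniformly random subspace. For (a) and (b), take $z=(y_1,y_2)$ and $R=\{0,\dots,m\}\setminus S$. Then $\ell=k+1$ and $\alpha=\pi/2$, and (b) follows from Theorem 10.

For (c), take $z=(s_0,y_1,y_2,f)$, $y_0=s_0$ and $R=\{1,\dots,m\}\setminus S$. The conditioning of setting (c) says that $S$ is optimal and that $x^S$ violates the disjunction. Almost surely, if an optimum exists, there is exactly one optimal basis. The rows of $(A,b)$ are exchangeable, so specifying that basis does not change the conditional probability. Thus (c) also follows from Theorem 10.

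For (a), the variables $Z_1,Z_2$ are independent, and the limit in Theorem 10 is $\operatorname{erfc}(\tau/\sqrt2)^2$. It remains to pass from a probability to a proportion.

Write $L=\ker M$ as in Section 3, and let $M_z$ consist of the two columns indexed by $z$. For each $S$, let $\mu_S\in\mathbb R^{\ell+1}$ be a unit normal to the columns indexed by $\{0,\dots,m\}\setminus S$. The corresponding row $T$ in (3) is $T_S=\pm\mu_S^\top M_z$. Let $I_S$ indicate that $S$ is admissible. Let $I'_S$ indicate that, in addition, $|T_Sz^1|,|T_Sz^2|>\tau$. Both are functions of $T_S$.

The proof of Theorem 10 shows that, with probability tending to 1, $I'_S$ equals the indicator that $S$ is admissible and its cut defines a facet. This probability is the same for every $S$. By Markov's inequality, the two indicators disagree on a vanishing proportion of all sets $S$.

Choose $S,S'$ independently and uniformly, and let $d=|S\setminus S'|$. This hypergeometric variable has mean $n\ell/(n+\ell)\to\infty$ and variance at most its mean, so $d\to\infty$. Condition on $S,S'$ and on the columns indexed by $\{0,\dots,m\}\setminus(S\cup S')$. Then $\mu_S$ and $\mu_{S'}$ span independent uniform lines in a space of dimension $d+1$. Hence $\langle\mu_S,\mu_{S'}\rangle\to0$.

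Since $M_z$ is independent of both normals, the joint law of $T_S$ and $T_{S'}$ approaches that of two independent Gaussian vectors in total variation. The averages of $I_S$ and $I'_S$ over all $S$ therefore have vanishing variance. They converge to $\frac12$ and $\frac12\operatorname{erfc}(\tau/\sqrt2)^2$, and their ratio gives (a). $\square$

## 5 Complementarity Problems and Gomory Cuts

We close with systems in standard form. Let $P=\{x\in\mathbb R^{n+k}:Ax=b,\ x\ge0\}$, where $A$ has $k$ rows. The space $\{Ax=b\}$ has dimension $n$, and a facet again means a face of dimension $n-1$.

For the complementarity constraint $x_1x_2=0$, take $y_1=x_1$ and $y_2=x_2$. The $s_j$ are the constant 1 and the other variables. Consider a tableau with nonbasic set $S$ and rows $x_i+\sum_{j\in S}\bar a_{ij}x_j=\bar b_i$, where $\bar b_1,\bar b_2>0$. As observed in [5], inequality (2) is then the cut of Júdice, Sherali, Ribeiro and Faustino [10],

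$$\sum_{j\in S}\max\Big\{\frac{\bar a_{1j}}{\bar b_1},\frac{\bar a_{2j}}{\bar b_2}\Big\}x_j\ge1 .$$

For the constraint $x_1\in\{0,1\}$, take $y_1=x_1$ and $y_2=1-x_1$. The $s_j$ are the other variables, and violating the disjunction means $0<x_1<1$. Identity (1) reads $(1-\bar b_1)y_1-\bar b_1y_2=-\sum_{j\in S}\bar a_{1j}x_j$. Inequality (2) becomes Gomory's mixed integer cut,

$$\sum_{j\in S}\Big(\frac{\bar a_{1j}^+}{\bar b_1}+\frac{\bar a_{1j}^-}{1-\bar b_1}\Big)x_j\ge1 .$$

In each case, let $Q$ be the closed convex hull of the points of $P$ that satisfy the constraint.

**Corollary 11.** *Let $A,b,c$ have independent standard normal entries, and let $n,k\to\infty$. For the constraint $x_1x_2=0$, statements (a)–(c) of Theorem 2 hold with the same limits. For the constraint $x_1\in\{0,1\}$, they hold with the limits of Theorem 10, taking $\alpha=\pi/4$ in (a) and (b), and $e=3$ in (c).*

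*Proof.* The subspace $L_0=\{(x_0,x):Ax=bx_0\}$ is uniformly random. The two terms homogenize to $K_1'=\{s\ge0,\ y_1=0,\ y_2\ge0\}$ and the symmetric cone $K_2'$. These satisfy $F_i\subseteq K_i'\subseteq K_i$. By Fact 3, each is either $\{0\}$ or contains a point with $x_0>0$, so $Q$ is the section of $K_1'+K_2'$ by $x_0=1$.

For complementarity, $x_0$ is one of the $s_j$. For the 0-1 variable, $x_0=y_1+y_2$ is positive on $F_1\setminus\{0\}$. In both cases Lemma 4 gives the same facet criterion as in Section 4.

For (a) and (b), take $z=(x_1,x_2)$ in the first case and $z=(x_0,x_1)$ in the second. The sectors have angles $\pi/2$ and $\pi/4$. The variance argument of Section 4 applies for any $\alpha$, with the average of $I_S$ tending to $\alpha/\pi$.

For (c), put $f=cx+c_0x_0$, where $c_0$ is an independent standard normal variable. Given $L_0$, the form $f|_{L_0}$ has a uniform direction. By orthogonal invariance, a uniform $(n+1)$-dimensional subspace of a space with one more coordinate is also the graph, over a uniform $L_0$, of a form with uniform direction. The two models thus differ only by a positive random factor in $f$, which changes none of the events. Apply Theorem 10 with $y_0=x_0$, and with $z=(x_0,x_1,x_2,f)$ or $z=(x_0,x_1,f)$. $\square$

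For example, suppose there are twice as many variables as equations, and condition a basis to be feasible and to violate the disjunction. The limiting probability of a facet is about $0.372$ for the complementarity cut and about $0.730$ for Gomory's cut.
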